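# Insurance design from data: minimax regret and the choice of the ambiguity ball

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Distortion risk measure; $L^2$ distance; Minimax regret

**Abstract.** A policyholder with a distortion risk measure chooses an incentive-compatible indemnity at a quoted tariff, knowing only $n$ independent past losses. Nothing is assumed about their distribution. For every distortion function, and every tariff under which full cover has a finite price, we determine the minimax regret up to absolute constant factors in the regret and in the sample size. We then ask which robust designs attain it. Suppose that the distortion is continuous and concave, that its elasticity is bounded away from zero near the origin, and that no layer is free. Then an $L^q$ ball around the empirical distribution function attains the minimax rate for every $q\ge2$, with an explicit data-dependent radius. This fails for each $q<2$ and for Wasserstein balls of every order: under Tail Value-at-Risk and a suitable Pareto tariff, no choice of radius makes the maximal regret tend to zero. For power distortions and Pareto tariffs, $L^2$ radii of the size given by a goodness-of-fit test lose a power of $n$.

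## 1. Introduction

Since Borch (1960) and Arrow (1974), the theory of optimal insurance has derived contracts from a known loss distribution. When the decision maker (DM) minimizes a distortion risk measure, she cedes a layer of the loss exactly when its distorted probability exceeds its price (Assa, 2015; Boonen, 2016). In practice she has only a record of past losses, which says least about the highest layers.

Robust insurance design responds by minimizing the worst risk over a ball of distributions. Wasserstein balls are used by Birghila and Pflug (2019), Birghila et al. (2023) and Boonen and Jiang (2025), and Bregman–Wasserstein balls by Jiang et al. (2026). Boonen and Jiang (2024) use the $L^2$ and $L^1$ distances between distribution functions. Their Remark 2.1 proposes, without analysis, to take the radius from a goodness-of-fit statistic.

These papers solve the problem for a given ball. They leave open how well a contract can be chosen from data, and whether any ball achieves that performance. We answer both questions for the criterion of expected regret, maximized over all loss distributions on $[0,\infty)$.

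First, for an arbitrary distortion function and any tariff with a finite full-cover premium, the minimax regret lies between $D_{8n}/110$ and $D_n$, where $D_n$ is an explicit integral (Theorem 3.1). It tends to zero for all such tariffs if and only if the distortion is continuous.

Second, consider continuous concave distortions that satisfy a mild elasticity condition, and tariffs without free layers. The $L^2$ design, centered at the empirical distribution and suitably tuned, attains the minimax rate on this whole class (Theorem 4.1).

Third, the exponent 2 is a sharp threshold. Among the $L^q$ and Wasserstein distances, only $L^q$ with $q\ge2$ can give vanishing maximal regret on the whole class, even if the radius depends arbitrarily on the data (Theorem 5.1 and Corollary 5.1).

The closest insurance paper is Wang and Bølviken (2019). For parametric models, with a premium that depends on the unknown parameter, they find asymptotic losses of order $1/n$ or $1/\sqrt n$. Tan and Weng (2014) optimize reinsurance on the empirical distribution, and Kania (2026) bounds the regret of a stop-loss retention for a bounded loss. To our knowledge, no distribution-free minimax rate was known for insurance design. For the newsvendor problem, Besbes and Mouchtaki (2023) find the exact minimax relative regret, and our upper bound shares their pointwise treatment of threshold rules. Their critical quantile is the same at every level, whereas ours changes with the layer, so the lower bound must make all layers hard at once. A single layer is a treatment choice problem in the sense of Manski (2004) and Stoye (2009). Van Parys and Zwart (2025) show a different weakness of Wasserstein balls, in one-sided estimation of a heavy-tailed mean. That a useful ball need not be a confidence region is known from Lam (2019) and Gao (2023).

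Section 2 formulates the problems and Section 3 determines the minimax regret. Sections 4 and 5 treat the distances that succeed and those that fail. Section 6 gives examples and Section 7 concludes. The proofs are in Appendix A.

## 2. Preliminaries and problem formulation

### 2.1. Distortion risk measures and layers

We write $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. Monotonicity is meant in the weak sense. Integrals without a stated range or differential are over $x\in[0,\infty)$ with respect to Lebesgue measure. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

A *distortion function* is an increasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For $Z\ge0$, let $\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz$. The loss $X\ge0$ has distribution $P$ and survival function $S^P$. It may have infinite mean.

The incentive-compatible indemnities are $I(x)=\int_0^x(1-r(t))\,dt$, where the *marginal retention* $r$ is measurable with values in $[0,1]$. We identify a contract with $r$. The insurer quotes the premium
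$$\pi(I)=(1+\theta)\mathbb E^{\mathbb Q}[I(X)]=\int(1-r)p,\qquad p(x):=(1+\theta)S^{\mathbb Q}(x),$$
where $\theta\ge0$ and $\mathbb E^{\mathbb Q}[X]<\infty$. We call $p$ the *tariff*. Every decreasing, right-continuous, integrable $p:[0,\infty)\to[0,\infty)$ arises in this way. The DM knows $p$, but no relation between $\mathbb Q$ and $P$ is assumed.

By the usual layer representation (Assa, 2015; Boonen, 2016), the DM's risk $\rho_g^P(X-I(X)+\pi(I))$ equals $J(r,S^P)$, where
$$J(r,S):=\int\big[r\,g(S)+(1-r)p\big].$$
Its minimum over $r$ is $\int g(S^P)\wedge p<\infty$. The *regret* of $r$ is the excess over this minimum:
$$\operatorname{Reg}(r,P)=\int\Big[r\,\big(g(S^P)-p\big)_++(1-r)\big(p-g(S^P)\big)_+\Big].\tag{2.1}$$

### 2.2. Problem formulation

The DM observes independent losses $X_1,\dots,X_n$ with distribution $P$. Let $\hat S$ be their empirical survival function and $X_{\max}$ their maximum. A *rule* is a jointly measurable map $\hat r(x;X_1,\dots,X_n)\in[0,1]$. Randomized rules offer no advantage, because (2.1) is affine in $r$. The *maximal regret* of a rule is
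$$\mathcal R_n(\hat r):=\sup_P\mathbb E_P\operatorname{Reg}(\hat r,P),$$
where $P$ ranges over all distributions on $[0,\infty)$.

**Problem 1.** Determine $R_n:=\inf_{\hat r}\mathcal R_n(\hat r)$.

To define the robust designs, put $S^{-1}(u)=\inf\{x\ge0:S(x)\le u\}$. Let $C$ be one of
$$C_q(S)=\int|S-\hat S|^q,\qquad C^W_\ell(S)=\int_0^1|S^{-1}(u)-\hat S^{-1}(u)|^\ell\,du,\qquad q,\ell\in[1,\infty).$$
These are powers of the $L^q$ distance and of the Wasserstein distance of order $\ell$, and $C_1=C_1^W$. Below, $S$ ranges over survival functions on $[0,\infty)$.

**Problem 2.** For a radius $\epsilon\ge0$, minimize $\sup_{C(S)\le\epsilon}J(r,S)$ over $r$.

**Problem 3.** For a penalty $\beta\ge0$, minimize $\sup_{C(S)<\infty}\{J(r,S)-\beta C(S)\}$ over $r$.

With $C=C_2$, these are the problems of Boonen and Jiang (2024, Appendix B), with the empirical distribution as the DM's benchmark and without a bound on the loss. A sequence of rules is *rate optimal* if its maximal regret is $O(R_n)$.

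## 3. The minimax regret

### 3.1. Arbitrary distortion functions

Let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics of $n$ independent uniform variables on $[0,1]$, and set $U_{0:n}=0$ and $U_{n+1:n}=1$. Define
$$d_n(v):=\min_{0\le k\le n+1}\mathbb E\,|g(U_{k:n})-v|,\qquad D_n:=\int_{\{p<1\}}d_n(p(x))\,dx.$$
Since $d_n(v)\le v$, the number $D_n$ is finite.

**Theorem 3.1.** *For every distortion function, every tariff and every $n\ge1$,*
$$\frac{D_{8n}}{110}\le R_n\le D_n.$$
*The lower bound already holds over finitely supported distributions. The upper bound holds for the rule that retains all layers with $p\ge1$ and cedes any other layer $x$ exactly when at least $k(x)$ observations exceed $x$. Here $k(x)$ is the smallest minimizer in $d_n(p(x))$.*

Thus a separate count at each layer is optimal up to absolute constants. In particular, if $N(t)=\inf\{n:D_n\le t\}$, then the least $n$ with $R_n\le t$ lies between $N(110t)/8$ and $N(t)$. The theorem covers Value-at-Risk (VaR), Range Value-at-Risk, Tail Value-at-Risk (TVaR) and inverse-S distortions.

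**Corollary 3.1.** *We have $R_n\to0$ for every tariff if and only if $g$ is continuous.*

### 3.2. Concave distortion functions

**Assumption 1.** The function $g$ is continuous and concave, and $p(x)>0$ for all $x$.

Write $g'$ for the right derivative and put $t_0=\min\{t:g(t)=1\}$. Define the *break-even probability*
$$T(x):=\min\{t:g(t)=p(x)\wedge1\}.$$
A layer with $p(x)<1$ is worth ceding when $S^P(x)>T(x)$. The function $T$ is decreasing, and $0<T\le p$.

**Assumption 2.** $\liminf_{t\downarrow0}\,tg'(t)/g(t)>0$.

This holds for the power distortions and whenever $g'(0)<\infty$, as for TVaR.

**Theorem 3.2.** *Under Assumptions 1 and 2, with constants depending on $g$ and $p$,*
$$R_n\asymp\Delta_n:=\int_{\{p\le1\}}\frac{p(x)}{\sqrt{1\vee nT(x)}}\,dx.$$

The number $nT(x)$ is the expected count of past losses above $x$ at break-even. Each layer contributes its price divided by the square root of this count, or its whole price if the count is below one.

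## 4. Under the $L^2$ distance

The results of this section hold for all $q\ge2$. For $n>1/t_0$, put
$$\beta_n:=\frac{n^{q-1}g'(1/n)}{q},\qquad \epsilon_n:=2\int\big(T\wedge n^{-1}\big)^q.\tag{4.1}$$
Neither quantity involves $P$. Lemmas A.1 and A.2 show that the problems below have solutions.

**Theorem 4.1.** *Let Assumption 1 hold, let $C=C_q$ with $q\ge2$, and let $n>1/t_0$.*

*(i) Every rule that solves Problem 3 with $\beta=\beta_n$ satisfies*
$$\mathcal R_n(\hat r)\le2\Delta_n.$$
*It also solves Problem 2 with the data-dependent radius $C_q(S^*_{\beta_n})$, where $S^*_{\beta_n}(x)$ maximizes $g(s)\wedge p(x)-\beta_n|s-\hat S(x)|^q$ over $s\in[0,1]$.*

*(ii) Every rule that solves Problem 2 with the fixed radius $\epsilon_n$ satisfies*
$$\mathcal R_n(\hat r)\le2\Delta_n+2\int p\wedge g(1/n).$$

*If Assumption 2 also holds, the rules in (i) are rate optimal. So are those in (ii), provided that $g(t)/\sqrt t$ is increasing near zero or that $p(x)\asymp x^{-\alpha}$ as $x\to\infty$ for some $\alpha>1$.*

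The proof explains why the rule in (i) works. It follows the empirical decision except where the observed count is within one of break-even. Beyond the largest observation, it retains only a finite total amount.

When the rate is $n^{-1/2}$, little is lost in the constant either.

**Proposition 4.1.** *Let Assumption 1 hold, let $p$ be strictly decreasing, and suppose that $\int_{\{p<1\}}p/\sqrt T<\infty$. Put $\Lambda=\int_{\{p<1\}}g'(T)\sqrt{T(1-T)}$. For the rules of Theorem 4.1(i),*
$$0.119\,\Lambda\le\liminf_n\sqrt n\,R_n\le\limsup_n\sqrt n\,\mathcal R_n(\hat r)\le0.17\,\Lambda.$$

In this case the $L^2$ design is asymptotically within a factor $1.43$ of the best possible rule.

## 5. Under the $L^1$ and Wasserstein distances

**Theorem 5.1.** *Let Assumption 1 hold. Suppose that*
$$C=C_q\ \text{ and }\int\frac{T^q}{p}=\infty,\qquad\text{or}\qquad C=C_\ell^W\ \text{ and }\int1\wedge\frac{x^{\ell-1}T}{p}=\infty.\tag{5.1}$$
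*Let $\hat r$ solve Problem 2 with a radius $\epsilon\ge0$ that may depend on the sample in any way. Then, for each $n$, either $\mathcal R_n(\hat r)=\infty$, or under every $P$ the rule almost surely cedes almost all layers with $p<1$. In both cases*
$$\mathcal R_n(\hat r)\ge\int_{\{p<1\}}p>0.$$

Such a design either risks an unbounded regret or makes no use of the data on the layers that can be worth buying. If $g'(0)<\infty$, then $T/p\ge1/g'(0)$ on $\{p\le1\}$. For TVaR, the theorem therefore applies to *every* Wasserstein order and *every* positive tariff. It applies to $C_q$ exactly when $\int p^{q-1}=\infty$.

**Corollary 5.1.** *Let $C$ be one of $C_q$ and $C_\ell^W$. The following are equivalent.*

*(a) For every $(g,p)$ satisfying Assumptions 1 and 2, some data-dependent radii and solutions of Problem 2 give $\mathcal R_n(\hat r)\to0$.*

*(b) For every such $(g,p)$, some data-dependent radii and solutions of Problem 2 are rate optimal.*

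*(c) $C=C_q$ with $q\ge2$.*

**Remark 5.1.** Suppose that, for each sample, all members of an ambiguity set are supported in one bounded interval. Under Assumption 1, every optimal contract retains all layers above that interval. The last step in the proof of Theorem 5.1 then gives infinite maximal regret. This covers plain empirical optimization, Wasserstein balls of order $\infty$, and sets that only reweight the observations.

## 6. Some concrete examples

In Sections 6.1 and 6.2, the tariff is Pareto: $p(x)=(1+\theta)(1+x)^{-\alpha}$ with $\alpha>1$. We use the power distortions
$$g(t)=(t/t_0)^\gamma\wedge1,\qquad\gamma,t_0\in(0,1].\tag{6.1}$$
They include TVaR ($\gamma=1$) and the proportional hazards transform ($t_0=1$). Put $\xi=\gamma(\alpha-1)/\alpha$.

### 6.1. The effect of the distortion function

**Proposition 6.1.** *For the Pareto tariff and $0<a<b<1$, the minimax regret has the following order.*

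| Distortion function | Order of $R_n$ |
|---|---|
| VaR: $g(t)=\mathbb 1_{\{t>a\}}$ | $1$ |
| Range VaR: $g(t)=\frac{(t-a)_+}{b-a}\wedge1$ | $n^{-(\alpha-1)/(2\alpha)}$ |
| (6.1) with $\xi<1/2$ | $n^{-\xi}$ |
| (6.1) with $\xi=1/2$ | $n^{-1/2}\log n$ |
| (6.1) with $\xi>1/2$ | $n^{-1/2}$ |

Contracts are thus learned faster under TVaR than under Range VaR, and cannot be learned uniformly under VaR. This contrasts with the estimation of a fixed risk, where VaR and Range VaR are the more robust measures (Cont et al., 2010). It agrees with the qualitative comparison of VaR and TVaR under optimization by Embrechts et al. (2022).

### 6.2. The effect of the distance and of the radius

**Proposition 6.2.** *Consider the Pareto tariff and the distortion (6.1).*

*(i) Let $q\ge1$. If $q>\gamma(1+1/\alpha)$, the solutions of Problem 3 with $C_q$ and $\beta_n$ are rate optimal. Otherwise the conclusion of Theorem 5.1 holds for $C_q$.*

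*(ii) Let $C=C_2$, let $P$ have bounded support, and fix $a>0$. There is $c_0>0$ such that, for all large $n$, almost surely every solution of Problem 2 with $\epsilon\ge a/n$ satisfies*
$$\operatorname{Reg}(r,P)\ge c_0\,n^{-\gamma(\alpha-1)/(2\alpha-\gamma)}.$$

The exponent $\gamma(\alpha-1)/(2\alpha-\gamma)$ is strictly smaller than $\xi\wedge\frac12$. For bounded non-degenerate $P$, the statistic $C_2(S^P)$ is of order $1/n$, so a goodness-of-fit radius loses a power of $n$. The rate-optimal radius $\epsilon_n\asymp n^{-2+\gamma/\alpha}$ is much smaller. For TVaR and $\alpha=3$, it is of order $n^{-5/3}$ and gives maximal regret of order $n^{-1/2}$. A radius of order $1/n$ gives at least $n^{-2/5}$.

### 6.3. A known moment bound

The failure of the $L^1$ ball persists when the mean of the loss is known to be bounded.

**Proposition 6.3.** *Consider TVaR with $p(x)=(1+\theta)e^{-x}$, and let $1\le\mu<2$. There is $c_0>0$ such that, for all large $n$, every rule solving Problem 2 with $C_1$ and any data-dependent radius satisfies*
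$$\sup_{P:\ \mathbb E_P[X^\mu]\le1}\mathbb E_P\operatorname{Reg}(\hat r,P)\ge c_0\,n^{-(1-1/\mu)}.$$
*The $L^2$ rule of Theorem 4.1(i) has regret $O(n^{-1/2})$ uniformly over all $P$.*

## 7. Concluding remarks and future research

The amount of data needed to choose an insurance contract is determined, up to absolute constants, by the distortion function and the tariff. Under Assumptions 1 and 2, the $L^2$ design of Boonen and Jiang (2024) attains the optimal rate when it is suitably tuned. No $L^q$ ball with $q<2$, and no Wasserstein ball, does so on that whole class.

We have not found the exact value of $R_n$, and the constants 8 and 110 are not optimized. Optimality of a fixed radius is proved only under the extra conditions in Theorem 4.1. The model has one risk, independent observations, and a tariff that does not depend on the sample. Portfolios with unknown dependence and experience-rated tariffs are natural next steps.

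## Appendix A. Proofs

We write $\delta_z$ for the point mass at $z$. We twice use *Hardy's lemma*: if $f_1,f_2,w\ge0$ and $\int_{\{w>u\}}f_1\le\int_{\{w>u\}}f_2$ for all $u>0$, then $\int wf_1\le\int wf_2$. It follows by integrating over $u$.

### Proof of Theorem 3.1

*Upper bound.* Retained layers with $p\ge1$ carry no regret. Fix $x$ with $p=p(x)<1$, and put $s=S^P(x)$ and $U=U_{k(x):n}$. The number of observations above $x$ is binomial with parameters $n$ and $s$. So the layer is ceded with probability at most $\mathbb P(U\le s)$, and retained with probability at most $\mathbb P(U\ge s)$. As $g$ is increasing, the expected integrand of (2.1) is at most
$$(g(s)-p)_+\mathbb P(U\ge s)+(p-g(s))_+\mathbb P(U\le s)\le\mathbb E|g(U)-p|=d_n(p).$$

*Lower bound.* Fix a rule whose expected regret is at most $R$ for all finitely supported $P$. Let $m=8n$. For $x$ with $0<p(x)<1$, define
$$A_k=\mathbb E\big(g(U_{k:m})-p(x)\big)_+,\qquad B_k=\mathbb E\big(p(x)-g(U_{k:m})\big)_+.$$
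Let $j=j(x)\in\{0,\dots,m\}$ be the largest $k$ with $\mathbb E\,g(U_{k:m})<p(x)$. Then $j$ is decreasing in $x$. Also $B_j\ge A_j$ and $A_{j+1}\ge B_{j+1}$, so
$$A_{j+1}\wedge B_j\ge\tfrac12d_m(p(x)).\tag{A.1}$$
Fix $K<\infty$. Split $\{x<K:0<p(x)<1\}$ into the intervals $E_0$, $E_1$ and $E_2$ on which $j=0$, $0<j<m$ and $j=m$, respectively.

*Step 1: the outer intervals.* Let $r_0$ be the contract chosen when all observations equal $0$. Taking $P=\delta_0$ gives $R\ge\int_{E_0}(1-r_0)B_0$. Taking $P=(1-s)\delta_0+s\delta_K$ gives
$$R\ge(1-s)^n\int_{E_0}r_0\,(g(s)-p)_+.$$
Integrate against $8n(1-s)^{7n-1}ds$, which has mass $8/7$ on $[0,1]$. Since $U_{1:m}$ has density $m(1-s)^{m-1}$, we obtain $\frac87R\ge\int_{E_0}r_0A_1$. Adding the two bounds and using (A.1) gives $\int_{E_0}d_m(p)\le5R$.

Likewise, let $r_K$ be chosen when all observations equal $K$. The distribution $\delta_K$ gives $R\ge\int_{E_2}r_KA_{m+1}$, and the weight $8ns^{7n-1}ds$ gives $\frac87R\ge\int_{E_2}(1-r_K)B_m$. Hence $\int_{E_2}d_m(p)\le5R$.

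*Step 2: a prior that separates the layers.* Suppose that $E_1$ has positive length. Outside a finite set, the step function $j/m$ agrees on $E_1$ with the survival function of a finitely supported distribution $H$. Draw $P$ from the Dirichlet distribution with parameters $4nH(\{z\})$, where $z$ runs over the atoms of $H$.

Fix a non-exceptional $x\in E_1$ and put $h=j/m$. Let $b_a$ be the density of the Beta$(ah,a(1-h))$ distribution. The variable $s=S^P(x)$ has density $b_{4n}$. It is independent of the pair of conditional distributions of $P$ on $[0,x]$ and on $(x,\infty)$. These are standard properties of the Dirichlet distribution (see Ferguson, 1973).

Consequently, given the indicators $\mathbb 1_{\{X_i>x\}}$, the sample is independent of $s$. So
$$f(s):=\mathbb E[1-\hat r(x)\mid s]$$
is the power function of a randomized test based on $n$ Bernoulli$(s)$ variables. The average regret at $x$ is
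$$\int_0^1\Big[(1-f(s))(g(s)-p)_++f(s)(p-g(s))_+\Big]b_{4n}(s)\,ds.\tag{A.2}$$

*Step 3: a testing bound.* Let $\operatorname{kl}(u,v)$ be the Kullback–Leibler divergence between Bernoulli distributions, and put $L(s)=\operatorname{kl}(h,s)$. The data processing inequality gives $\operatorname{kl}(f(h),f(s))\le nL(s)$. Moreover, $\operatorname{kl}(u,v)\ge u\log(1/v)-\log2$. If $f(h)\ge\frac12$, it follows that
$$f(s)\ge\tfrac14e^{-2nL(s)}\quad\text{for all }s\in(0,1).\tag{A.3}$$
If $f(h)<\frac12$, the same bound holds for $1-f$.

*Step 4: comparison with order statistics.* The form of the Beta density gives
$$e^{-4nL}b_{4n}=Z\,b_m,\qquad Z=\int_0^1e^{-4nL}b_{4n}\,ds.$$
Let $\psi$ be the digamma function and $\chi(t)=\log t-\psi(t)$. The classical bounds $1/(2t)<\chi(t)<1/t$ give
$$\int_0^1L\,b_a\,ds=h\chi(ah)+(1-h)\chi(a(1-h))-\chi(a)\le\frac3{2a}.$$
By Jensen's inequality, $Z\ge e^{-3/2}$.

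Put $y=s/h$. Then $L(s)\ge h(y-1-\log y)$ and $2nh\ge\frac14$. Therefore
$$ye^{-2nL(s)}\le y^{5/4}e^{(1-y)/4}\le5^{5/4}/e<2.76.$$
The same holds with $y=(1-s)/(1-h)$, because $2n(1-h)\ge\frac14$. It follows that
$$\tfrac14e^{-2nL}b_{4n}=\tfrac Z4e^{2nL}b_m\ge\frac1{50}\Big(\frac sh\vee\frac{1-s}{1-h}\Big)b_m.$$
Now $\frac shb_m$ is the density of $U_{j+1:m}$, and $\frac{1-s}{1-h}b_m$ is the density of $U_{j:m}$. By Step 3 and (A.1), the quantity (A.2) is at least
$$\frac{A_{j+1}\wedge B_j}{50}\ge\frac{d_m(p(x))}{100}.$$
The prior does not depend on $x$, so $\int_{E_1}d_m(p)\le100R$. Adding Step 1 and letting $K\to\infty$ gives $D_m\le110R$. □

### Proof of Corollary 3.1

Let $g$ be continuous and $v\in[0,1]$. Choose $t$ with $g(t)=v$, and $k_n$ with $k_n/n\to t$. Then $U_{k_n:n}\to t$ in probability, so $d_n(v)\to0$. Dominated convergence gives $D_n\to0$.

If $g$ is discontinuous, some $v\in(0,1)$ has positive distance from its range. For $p=v\mathbb 1_{[0,1)}$, every $D_n$ is at least this distance. □

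### Proof of Theorem 3.2

The bound $R_n\le2\Delta_n$ for $n>1/t_0$ is part of Theorem 4.1(i), and its proof below does not use the present theorem. We prove the lower bound.

For $1\le k\le n$, the density of $U_{k:n}$ at $u$ satisfies
$$n\,\mathbb P\big(\mathrm{Bin}(n-1,u)=k-1\big)\le n\wedge\sqrt{\frac n{u(1-u)}}.\tag{A.4}$$
This is trivial for $n=1$. For $n\ge2$, the binomial characteristic function is bounded in modulus by $\exp(-2(n-1)u(1-u)t^2/\pi^2)$ on $[-\pi,\pi]$. Fourier inversion then bounds each binomial probability by $\sqrt{\pi/(8(n-1)u(1-u))}$, which gives (A.4).

Choose $\kappa\in(0,1]$ and $\tau>0$ with $tg'(t)\ge\kappa g(t)$ on $(0,\tau]$. Choose $x_1$ such that $p\le\frac12$ and $1.1\,T\le\tau$ on $[x_1,\infty)$. For $x\ge x_1$, put $w=T/(10\sqrt{1\vee nT})$.

On $[T-w,T+w]$ the density is at most $n\wedge2\sqrt{n/T}$, so this interval has probability at most $\frac12$. Outside it, concavity gives
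$$|g(u)-p|\ge w\,g'(1.1\,T)\ge\frac{\kappa wp}{1.1\,T}.$$
For $k=0$ and $k=n+1$, we have $|g(U_{k:n})-p|\ge p$. Hence
$$d_n(p)\ge\frac\kappa{22}\,\frac p{\sqrt{1\vee nT}}\quad\text{on }[x_1,\infty).$$
The part of $\Delta_n$ over $[0,x_1)$ is $O(n^{-1/2})$, while the part over $[x_1,\infty)$ is at least $n^{-1/2}\int_{x_1}^\infty p$. Thus $\Delta_n=O(D_n)$. Since $\Delta_{8n}\ge\Delta_n/\sqrt8$, Theorem 3.1 completes the proof. □

### Three lemmas on the robust problems

Assumption 1 is in force and the sample is fixed. The pointwise reduction follows Boonen and Jiang (2024), and writing the Wasserstein distance through survival functions follows Boonen and Jiang (2025). We give proofs because we need unbounded losses and statements about every solution.

In both cases $C(S)=\int c(x,S(x))\,dx$, with
$$c(x,s)=|s-\hat S(x)|^q\qquad\text{or}\qquad c(x,s)=\Big|\int_{\hat S(x)}^s\ell\,|x-\hat S^{-1}(u)|^{\ell-1}du\Big|.$$
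The second formula is Tonelli's theorem applied to the region between the graphs of $S$ and $\hat S$.

The derivative $\partial_sc$ is an increasing function of $s-\hat S(x)$ in the first case, and of $x-\hat S^{-1}(s)$ in the second. So $c(x,\cdot)$ is convex, and $c(x,t)-c(x,s)$ is increasing in $x$ for $s<t$. Also, $c(x,\cdot)$ is continuous, strictly decreasing on $[0,\hat S(x)]$, and increasing on $[\hat S(x),1]$.

For $\beta\ge0$, put
$$F_\beta(x,s)=g(s)\wedge p(x)-\beta c(x,s),\qquad V(\beta)=\int\max_{s\in[0,1]}F_\beta(x,s)\,dx.$$
The integrand lies in $[0,p]$, so $V$ is finite, non-negative and continuous. For $\beta>0$, let $S^*_\beta(x)$ be the smallest maximizer. Put $S_0^*=\hat S\vee T$. By the shape of $c$,
$$\hat S\le S^*_\beta\le\hat S\vee T.$$

**Lemma A.1.** *Problem 3 has a solution and its value is $V(\beta)$. Every solution $r$ satisfies, almost everywhere,*
$$r=0\ \text{ on }\{g(S_\beta^*)>p\},\qquad r=1\ \text{ on }\{g(S_\beta^*)<p\}.\tag{A.5}$$
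*If $\beta>0$, then $S^*_\beta$ maximizes $J(r,\cdot)-\beta C$, and $r$ solves Problem 2 with $\epsilon=C(S_\beta^*)$.*

*Proof.* If $\beta=0$, the point masses $\delta_K$ with $K\to\infty$ show that the objective equals $\int[r+(1-r)p]$. The claims follow. In this case $r=0$ almost everywhere on $\{p<1\}$.

Let $\beta>0$. For $s<t$, the difference $F_\beta(x,t)-F_\beta(x,s)$ is decreasing in $x$. Hence the smallest maximizer is decreasing in $x$. It tends to zero, and $\beta c(x,S_\beta^*)\le p$. So, off a countable set, $S^*_\beta$ is a survival function with $C(S^*_\beta)<\infty$. For every $r$,
$$J(r,S_\beta^*)-\beta C(S_\beta^*)\ge V(\beta),$$
with equality exactly when (A.5) holds.

For fixed $x$, the function $(v,s)\mapsto vg(s)+(1-v)p-\beta c(x,s)$ is continuous on $[0,1]^2$, affine in $v$ and concave in $s$. By the minimax theorem (Fan, 1953), its min–max equals its max–min, which is $\max_sF_\beta(x,s)$. The smallest minimizing $v$ is measurable in $x$ and in the sample. It defines a contract whose objective is at most $V(\beta)$.

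So the value is $V(\beta)$, and each solution $r$ forms a saddle point with $S_\beta^*$. Finally, if $C(S)\le C(S_\beta^*)$, then $J(r,S)\le J(r,S_\beta^*)=\min_{r'}J(r',S_\beta^*)$. This proves the last claim. □

**Lemma A.2.** *For $\epsilon>0$, Problem 2 has a solution. Every solution solves Problem 3 with some penalty $\lambda\ge0$ such that*
$$(\beta-\lambda)\big(\epsilon-C(S_\beta^*)\big)\ge0\quad\text{for all }\beta>0.\tag{A.6}$$

*Proof.* For fixed $r$, the function $\phi_r(e)=\sup_{C(S)\le e}J(r,S)$ is non-negative, increasing and concave. For all $\lambda\ge0$,
$$\phi_r(\epsilon)\le\lambda\epsilon+\sup_{C(S)<\infty}\{J(r,S)-\lambda C(S)\}.$$
If $\phi_r(\epsilon)<\infty$, then $\phi_r$ is finite everywhere, and equality holds when $\lambda$ is a supergradient at $\epsilon$.

So the value of Problem 2 is $\min_{\lambda\ge0}\{\lambda\epsilon+V(\lambda)\}$, and the minimum is attained. The solutions of Problem 2 are exactly the solutions of Problem 3 at the minimizing values of $\lambda$. For such a $\lambda$, inserting $S_\beta^*$ in $F_\lambda$ gives
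$$(\beta-\lambda)C(S_\beta^*)\le V(\lambda)-V(\beta)\le(\beta-\lambda)\epsilon.\qquad\square$$

**Lemma A.3.** *Let $C=C_q$, where either $q>1$, or $q=1$ and $g$ is strictly concave on $[0,t_0]$. For $0<\zeta<t_0$, put*
$$\beta(\zeta)=\frac{g'(\zeta)}{q\zeta^{q-1}},\qquad x_\zeta=\inf\{x:T(x)<\zeta\},\qquad y=x_\zeta\vee X_{\max}.$$

*(a) We have $S^*_{\beta(\zeta)}-\hat S\le T\wedge\zeta$.*

*(b) Suppose that $\zeta\le1/n$ or $X_{\max}\le x_\zeta$. If $r$ solves Problem 3 with a penalty $\lambda\le\beta(\zeta)$, then*
$$\int_y^\infty r\le\int_{x_\zeta}^\infty\Big(\frac T\zeta\Big)^{q-1}\frac{g'(\zeta)}{g'(T)}\le\int_{x_\zeta}^\infty\Big(\frac T\zeta\Big)^{q-1}.$$

*Proof.* (a) For $s>\hat S+\zeta$, the right derivative of $F_{\beta(\zeta)}(x,\cdot)$ is at most $g'(s)-q\beta(\zeta)(s-\hat S)^{q-1}<0$. So the maximizer is at most $\hat S+\zeta$. It is also at most $\hat S\vee T$.

(b) If $\lambda=0$, then $r=0$ almost everywhere on $(y,\infty)$. Let $\lambda>0$. For $s<T\wedge\zeta$, the right derivative of $F_\lambda(x,\cdot)$ is at least $g'(s)-q\lambda s^{q-1}>0$. Thus $S_\lambda^*\ge\hat S\vee(T\wedge\zeta)$. It follows that $S^*_\lambda\ge\zeta$ on $[0,y)$ and $S_\lambda^*=T<\zeta$ on $(y,\infty)$.

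For $z>y$ and $t>0$, replace $S_\lambda^*$ by $(T+t)\wedge\zeta$ on $(y,z)$. The result is still decreasing. By Lemma A.1, the change cannot increase $J(r,\cdot)-\lambda C$. Dividing by $t$ and letting $t\downarrow0$ gives
$$\int_y^zr\,g'(T)\le q\lambda\int_y^zT^{q-1}.$$
Apply Hardy's lemma on $(y,\infty)$ with the decreasing weight $1/g'(T)$. The second inequality in (b) holds because $g'(T)\ge g'(\zeta)$ on $(x_\zeta,\infty)$. □

### Proof of Theorem 4.1

At first, let $q$ and $g$ be as in Lemma A.3. Note that $\beta_n=\beta(1/n)$. Suppose that, for each sample, $\hat r$ solves Problem 3 with some penalty $\lambda\le\beta_n$. Fix $P$ and write
$$S=S^P,\qquad e=S_\lambda^*-\hat S,\qquad\sigma=\sqrt{T/n}.$$
On $\{p>1\}$, (A.5) gives $\hat r=1$, so there is no regret. Two regions remain.

*The region $G=\{p\le1,\ T\ge1/n\}$.* Here $\sigma\ge1/n$. Since $g(t)/t$ is decreasing, $|g(S)-p|\le(p/T)|S-T|$.

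Suppose that $g(S)>p$, and put $u=S-T>0$. By (A.5), $\hat r>0$ requires $\hat S\le T$. Chebyshev's inequality gives
$$u\,\mathbb P(\hat S\le T)\le u\wedge\frac{T+u}{nu}\le\sigma+\frac1n\le2\sigma.$$

Suppose instead that $g(S)<p$, so that $S<T$. By (A.5), $\hat r<1$ requires $S_\lambda^*\ge T$. Hence
$$(1-\hat r)(T-S)\le|\hat S-S|+\sigma+(e-1/n)_+,\qquad\mathbb E|\hat S-S|\le\sigma.$$

Thus $G$ contributes at most $2\int_Gp/\sqrt{nT}+\Omega$ to the expected regret. Here $\Omega$ is any constant that bounds $\int_G(p/T)(e-1/n)_+$ for all samples.

*The region $\{T<1/n\}$.* Regret from ceding is at most $\int_{\{T<1/n\}}p$. If $x<X_{\max}$, then $g(\hat S)\ge g(1/n)>p$, so $\hat r=0$. Regret from retaining is therefore at most $g(S(X_{\max}))\int_y^\infty\hat r$, with $y$ as in Lemma A.3 for $\zeta=1/n$.

The mean of $S(X_{\max})$ is the probability that a new observation exceeds all the others, which is at most $1/(n+1)$. By Jensen's inequality and Lemma A.3(b), the expected regret from retaining is at most
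$$\Gamma_n:=g(1/n)\int_{\{T<1/n\}}(nT)^{q-1}\frac{g'(1/n)}{g'(T)}.$$
Altogether,
$$\mathcal R_n(\hat r)\le2\int_G\frac p{\sqrt{nT}}+\int_{\{T<1/n\}}p+\Gamma_n+\Omega.\tag{A.7}$$

Now let $q\ge2$. On $\{T<1/n\}$, concavity gives
$$g(1/n)(nT)^{q-1}\le g(1/n)\,nT\le g(T)=p.$$
Hence $\Gamma_n\le\int_{\{T<1/n\}}p$, and so $\mathcal R_n(\hat r)\le2\Delta_n+\Omega$.

(i) For $\lambda=\beta_n$, Lemma A.3(a) gives $e\le1/n$, so we can take $\Omega=0$. The statement about Problem 2 is in Lemma A.1.

(ii) Lemma A.3(a) gives $C(S^*_{\beta_n})<\epsilon_n$. By (A.6), $\lambda\le\beta_n$, and $C(S_\beta^*)\le\epsilon_n$ for all $\beta>\lambda$. The function $F_\lambda(x,\cdot)$ has a unique maximizer on $[\hat S,\hat S\vee T]$, also when $\lambda=0$. So $S_\beta^*\to S_\lambda^*$ pointwise as $\beta\downarrow\lambda$, and Fatou's lemma gives $\int e^q\le\epsilon_n$.

On $G$ we have $p/T\le ng(1/n)$ and $(e-1/n)_+\le n^{q-1}e^q$. We may therefore take
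$$\Omega=n^qg(1/n)\,\epsilon_n\le2\int g(1/n)\,(nT\wedge1)\le2\int p\wedge g(1/n).$$

*Rate optimality.* For (i), this follows from the lower bound in Theorem 3.2. For (ii), we need $\int p\wedge g(1/n)=O(\Delta_n)$. The part over $\{T<1/n\}$ is at most $\Delta_n$, and the rest equals $g(1/n)\,x_{1/n}$.

Suppose that $g(t)/\sqrt t$ is increasing on $(0,\tau]$, with $\tau<t_0$. Then $g(1/n)\le p/\sqrt{nT}$ on $\{1/n\le T\le\tau\}$. The set $\{T>\tau\}$ is bounded, and $g(1/n)=O(n^{-1/2})=O(\Delta_n)$.

If instead $p(x)\asymp x^{-\alpha}$, then $g(1/n)\,x_{1/n}\le p(x_{1/n}/2)\,x_{1/n}\asymp\int_{x_{1/n}}^\infty p\le\Delta_n$. □

### Proof of Proposition 4.1

The set $\{p=1\}$ is null. Since $T$ is strictly decreasing on $\{p<1\}$, the function $g$ is differentiable at $T(x)$ for almost every $x$ in that set. Fix such an $x$ and put $v=\sqrt{T(1-T)}$.

*Upper bound.* By the preceding proof, $\{T<1/n\}$ contributes at most
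$$2n^{-1/2}\int_{\{T<1/n\}}p/\sqrt T=o(n^{-1/2}).$$
The rule cedes if $\hat S>T$ and retains if $\hat S<T-1/n$. Write $S^P(x)=s=T+zv/\sqrt n$. The expected regret at $x$ is at most $|g(s)-p|$ times $\mathbb P(\hat S\le T)$ if $z>0$, and times $\mathbb P(\hat S\ge T-1/n)$ if $z<0$.

Multiply this bound by $\sqrt n$. By the Berry–Esseen theorem, the product converges to $g'(T)v|z|\Phi(-|z|)$ uniformly for bounded $z$, where $\Phi$ is the standard normal distribution function. By Chebyshev's inequality, it is $O(1/|z|)$ for large $|z|$, uniformly in $n$. Its supremum over $s$ is at most $2p/\sqrt T$ on $G$.

Dominated convergence now gives the upper bound, because $\max_{z\ge0}z\Phi(-z)<0.17$. This constant is familiar from treatment choice (Hirano and Porter, 2009).

*Lower bound.* Draw $P$ from the Dirichlet process with total mass $a=16n/9$ and mean survival function $T$. Let $s=S^P(x)$ and $N=n\hat S(x)$. Then $s$ is Beta$(aT,a(1-T))$, and its posterior is Beta$(aT+N,\,a(1-T)+n-N)$ (Ferguson, 1973). The average regret of any rule at $x$ is therefore at least
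$$\mathbb E(g(s)-p)_+-\mathbb E\big(\mathbb E[g(s)-p\mid N]\big)_+.$$
Replacing $g(s)-p$ by $g'(T)(s-T)$ changes this by $o(n^{-1/2})$. Also, $\mathbb E[s-T\mid N]=(N-nT)/(a+n)$.

After multiplication by $\sqrt n/v$, the variables $s-T$ and $\mathbb E[s-T\mid N]$ have bounded second moments. They converge in distribution to centered normal variables with standard deviations $3/4$ and $9/20$. So $\sqrt n$ times the displayed bound tends to $0.3\,g'(T)v/\sqrt{2\pi}$. As $0.3/\sqrt{2\pi}>0.119$, Fatou's lemma completes the proof. □

### Proof of Theorem 5.1

We first show that, for every sample and every radius, each solution $r$ satisfies
$$r=0\ \text{ a.e. on }\{p<1\}\qquad\text{or}\qquad\int r=\infty.\tag{A.8}$$
If $\epsilon=0$, then $r=1$ almost everywhere above $X_{\max}$. If $\epsilon>0$, take $\lambda$ from Lemma A.2. The case $\lambda=0$ gives the first alternative, so let $\lambda>0$.

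Choose $z_0>X_{\max}$ with $T(z_0)<t_0\wedge n^{-1}$, and let $z\ge z_0$. On $[z,\infty)$ we have $S_\lambda^*\le T$. By Lemma A.1, replacing $S_\lambda^*$ by zero there cannot increase $J(r,\cdot)-\lambda C$. Hence
$$\lambda\int_z^\infty c(x,S_\lambda^*)\le\int_z^\infty r\,g(S_\lambda^*)\le\int_z^\infty rp.$$
By (A.5), at almost every $x\ge z$ either $S_\lambda^*=T$ or $r=1$. Therefore
$$\int_z^\infty p\wedge\lambda c(x,T)\le2\int_z^\infty rp.$$
Hardy's lemma with the increasing weight $1/p$ gives
$$\int_{z_0}^\infty1\wedge\frac{\lambda c(x,T)}p\le2\int_{z_0}^\infty r.$$
For $x\ge z_0$, the cost $c(x,T)$ equals $T^q$ in the $L^q$ case and $\ell(x-X_{\max})^{\ell-1}T$ in the Wasserstein case. By (5.1), and since $T^q\le p$, the left side is infinite. This proves (A.8).

Suppose that $\int\hat r=\infty$ with positive probability under some $P$. As in Bahadur and Savage (1956), add a remote atom: let $P_K=\frac12P+\frac12\delta_K$. The law of the sample under $P_K$ is at least $2^{-n}$ times its law under $P$. So
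$$\mathbb E_{P_K}\operatorname{Reg}(\hat r,P_K)\ge2^{-n}g(\tfrac12)\,\mathbb E_P\int_0^K\hat r-\int p\ \longrightarrow\ \infty\quad(K\to\infty).$$
Otherwise the first alternative in (A.8) holds almost surely under every $P$. The regret at $P=\delta_0$ is then at least $\int_{\{p<1\}}p$. □

### Proof of Corollary 5.1

Theorem 4.1(i) shows that (c) implies (b), and Corollary 3.1 shows that (b) implies (a). If (c) fails, take TVaR and a Pareto tariff of index $\alpha>1$, with $\alpha(q-1)\le1$ in the $L^q$ case. Then (5.1) holds, so (a) fails. □

### Proof of Proposition 6.1

For VaR, $d_n(v)=v\wedge(1-v)$ for all $n$, and Theorem 3.1 applies.

For Range VaR, $g$ is Lipschitz, so $d_n(v)\le v\wedge Kn^{-1/2}$ for a constant $K$. Conversely, let $w=v\wedge(1-v)\wedge c_0n^{-1/2}$. The set $\{u:|g(u)-v|<w\}$ is a subinterval of $(a,b)$ of length $2w(b-a)$. By (A.4), it has probability at most $\frac12$ under every $U_{k:n}$ if $c_0$ is small. So $d_n(v)\ge w/2$. It follows that
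$$D_n\asymp\int p\wedge n^{-1/2}\asymp n^{-(\alpha-1)/(2\alpha)},$$
and Theorem 3.1 applies again.

For (6.1), we have $T(x)\asymp x^{-\alpha/\gamma}$ and $x_{1/n}\asymp n^{\gamma/\alpha}$. Thus
$$\Delta_n\asymp n^{-1/2}\int_1^{x_{1/n}}x^{-\alpha+\alpha/(2\gamma)}dx+x_{1/n}^{1-\alpha}.$$
The exponent in the integral is less than $-1$ exactly when $\xi>\frac12$. Theorem 3.2 gives the three cases. □

### Proof of Proposition 6.2

(i) We have $T^q/p\asymp x^{-\alpha(q-\gamma)/\gamma}$, so (5.1) holds exactly when $q\le\gamma(1+1/\alpha)$.

Suppose that $q>\gamma(1+1/\alpha)$. If $q=1$, this forces $\gamma<1$, so Lemma A.3 applies in all cases. Hence (A.7) holds with $\Omega=0$. Moreover,
$$\Gamma_n\asymp n^{q-2\gamma}\int_{x_{1/n}}^\infty T^{q-\gamma}\asymp n^{-\gamma}x_{1/n}\asymp n^{-\xi}=O(\Delta_n).$$
Theorem 3.2 gives rate optimality.

(ii) As $\zeta\downarrow0$, we have $\int(T\wedge\zeta)^2\asymp\zeta^{2-\gamma/\alpha}$. Take $\zeta=c_1n^{-\alpha/(2\alpha-\gamma)}$, with $c_1$ so small that this integral is below $a/n$. By Lemma A.3(a) and (A.6), the penalty $\lambda$ of Lemma A.2 is at most $\beta(\zeta)$.

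For large $n$, the support of $P$ lies below $x_\zeta$. Lemma A.3(b) then gives
$$\int_{x_\zeta}^\infty r\le\int_{x_\zeta}^\infty T/\zeta\le Kx_\zeta$$
for a constant $K$. Hence
$$\operatorname{Reg}(r,P)\ge\int_{x_\zeta}^{(K+2)x_\zeta}(1-r)p\ge x_\zeta\,p\big((K+2)x_\zeta\big)\asymp\zeta^{\xi}\asymp n^{-\gamma(\alpha-1)/(2\alpha-\gamma)}.\qquad\square$$

### Proof of Proposition 6.3

Consider the sample in which all observations are zero. We claim that every solution is almost everywhere constant on $\{p<1\}$. If $\epsilon=0$, then $r=1$. Otherwise take $\lambda$ from Lemma A.2.

- If $\lambda=0$, then $r=0$ on $\{p<1\}$.
- If $\lambda\ge1/t_0$, then $S_\lambda^*=0$, so $r=1$.
- If $0<\lambda<1/t_0$, then $S_\lambda^*=T$. For smooth $\varphi$ with compact support in the open interval $\{p<1\}$, the functions $T\pm t\varphi$ are survival functions for small $t$. Lemma A.1 gives $\int(r/t_0-\lambda)\varphi=0$, so $r=\lambda t_0$ there.

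If the constant is at most $\frac12$, the regret at $\delta_0$ is at least $\frac12\int_{\{p<1\}}p=\frac12$.

Otherwise, let $P$ put mass $1/(2n)$ at $K=(2n)^{1/\mu}$ and the rest at zero. Then $\mathbb E_P[X^\mu]=1$, and all observations are zero with probability at least $\frac12$. For large $n$, the expected regret is at least
$$\frac14\int_0^K\Big(\frac1{2nt_0}-p\Big)_+\asymp n^{1/\mu-1}.$$
The last claim follows from Theorem 4.1(i) and $\Delta_n\le(nt_0)^{-1/2}\int\sqrt p$. □

## References

Arrow, K. J. (1974). Optimal insurance and generalized deductibles. *Scandinavian Actuarial Journal*, 1974(1), 1–42.

Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics*, 61, 70–75.

Bahadur, R. R., & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27(4), 1115–1122.

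Besbes, O., & Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science*, 69(10), 5848–5865.

Birghila, C., Boonen, T. J., & Ghossoub, M. (2023). Optimal insurance under maxmin expected utility. *Finance and Stochastics*, 27, 467–501.

Birghila, C., & Pflug, G. C. (2019). Optimal XL-insurance under Wasserstein-type ambiguity. *Insurance: Mathematics and Economics*, 88, 30–43.

Boonen, T. J. (2016). Optimal reinsurance with heterogeneous reference probabilities. *Risks*, 4(3), 26.

Boonen, T. J., & Jiang, W. (2024). Robust insurance design with distortion risk measures. *European Journal of Operational Research*, 316, 694–706.

Boonen, T. J., & Jiang, W. (2025). Distributionally robust insurance under the Wasserstein distance. *Insurance: Mathematics and Economics*, 120, 61–78.

Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the XVI International Congress of Actuaries*, 1, 597–610.

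Cont, R., Deguest, R., & Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10(6), 593–606.

Embrechts, P., Schied, A., & Wang, R. (2022). Robustness in the optimization of risk measures. *Operations Research*, 70(1), 95–110.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 42–47.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1(2), 209–230.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71(6), 2291–2306.

Hirano, K., & Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77(5), 1683–1701.

Jiang, W., Zhang, Q., & Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.

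Kania, T. (2026). Coherent risk from finite models. arXiv:2602.00784.

Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research*, 67(4), 1090–1105.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4), 1221–1246.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151(1), 70–81.

Tan, K. S., & Weng, C. (2014). Empirical approach for optimal reinsurance design. *North American Actuarial Journal*, 18(2), 315–342.

Van Parys, B. P. G., & Zwart, B. (2025). Robust mean estimation for optimization: The impact of heavy tails. arXiv:2503.21421.

Wang, Y., & Bølviken, E. (2019). How much is optimal reinsurance degraded by error? arXiv:1912.04175.
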